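# Efficient Learning in Markov Decision Processes with Exogenous Dynamics: Linear Realizability and the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

When part of the state evolves independently of the actions and the dynamics of the other part are known, reinforcement learning needs no exploration. We study what this structure buys when the exogenous state space is arbitrary and the only representational assumption is that the optimal Q-function is linear in $d$ features. Exhaustive policy search then has polynomial regret, whereas the usual guarantees for regression-based methods are exponential in the horizon $H$. We give a greedy, model-free, polynomial-time algorithm whose regret over $K$ episodes with $A$ actions is essentially $2^{O(\sqrt{H\log A\log d})}\sqrt K$. The bound depends on the size of neither state component. We also show that the exponent is tight. It is optimal up to a constant factor for statistical query learners. For general polynomial-time learners, lowering it by more than the square root of its logarithm would improve the best known algorithm for learning parity with noise.

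## 1 Introduction

Many control problems are driven by signals that the controller cannot affect, such as prices, demand and weather. The quantities it does affect, such as inventories and storage levels, often follow known equations. Maran, Salaorni and Restelli (2026) formalize this situation as a *Partially Controllable Markov Decision Process* (PCMDP). One exogenous transition can be used to update every controllable state and action. As a result, their greedy tabular algorithms have regret of order $\sqrt{S^\bullet K}$, up to horizon and logarithmic factors, where $S^\bullet$ counts the exogenous states.

In applications, $S^\bullet$ is usually the large factor. A battery has few charge levels, but the market that surrounds it is high-dimensional. Maran et al. leave function approximation as an open direction. We take it up under *realizability* alone: the optimal Q-function is linear in known features, and nothing is assumed about Bellman backups of other functions.

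This problem is statistically easy, since every policy can be replayed on every observed exogenous path. Searching over policies, however, takes exponential time. The natural efficient alternative is to regress Bellman targets on the features. Each maximization over actions may then multiply the mean squared error by $A$, and the resulting guarantee contains a factor $A^{O(H)}$. With exploration gone, the remaining difficulty is temporal credit assignment. We show that its computational cost is governed by

$$N:=\sqrt{H\log A\log d}.$$

Our contributions are the following.

1. We introduce *Exogenous-Aware Moment calibration* (ExAM). It runs in polynomial time and has regret $\mathrm{poly}(d)\,2^{O(N)}\sqrt K$ when the other parameters and $\ln K$ are polynomial in $d$ (Theorem 1). To our knowledge, it is the first efficient algorithm for this setting that is subexponential in the horizon.
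2. We prove that no efficient learner can replace $N$ by $o(N/\sqrt{\log N})$, even with two actions, unless learning parity with noise is easier than currently known (Theorem 2).
3. We prove unconditionally that the statistical query complexity of the problem is $2^{\Theta(N)}$, jointly in $H$, $A$ and $d$ (Theorem 3).

Section 2 sets up the problem. Section 3 gives the algorithm and the results, and Section 4 discusses earlier work. The proofs are in Appendix A.

## 2 Framework Formulation

We write $\log$ for the base-2 logarithm. A PCMDP has horizon $H$, a set $\mathcal A$ of $A\ge2$ actions, and states $(x,z)\in\mathcal S^\diamond\times\mathcal S^\bullet$. The controllable space $\mathcal S^\diamond$ has finite size $S^\diamond$. The exogenous space $\mathcal S^\bullet$ is an arbitrary measurable space. Transitions factor as

$$p_h(x',dz'\mid x,z,a)=p_h^\diamond(x'\mid x,z,a)\,p_h^\bullet(dz'\mid z).$$

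The learner knows $p_h^\diamond$ and the rewards $r_h(x,z,a)\in[0,1]$. It does not know $p_h^\bullet$.

**Value Functions.** With $V^\star_{H+1}=0$ and $V_h^\star=\max_aQ_h^\star$, the optimal values satisfy

$$Q_h^\star(x,z,a)=r_h(x,z,a)+\mathbb E_{z'\sim p_h^\bullet(\cdot\mid z)}\sum_{x'}p_h^\diamond(x'\mid x,z,a)V_{h+1}^\star(x',z').$$

**Agent's Regret.** In episode $k$, the environment selects an arbitrary initial state $s_1^k$, and the learner follows a possibly history-dependent policy $\pi_k$. The regret is $R_K=\sum_{k\le K}\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big)$.

### 2.1 Linearly Realizable PCMDPs

**Assumption 1.** The learner knows $B\ge1$ and features $\phi_h(x,z,a)\in\mathbb R^d$ of Euclidean norm at most 1. There are unknown vectors $\theta_h$ with $\|\theta_h\|_2\le B$ and $Q_h^\star=\phi_h\cdot\theta_h$.

The learner evaluates $p^\diamond,r,\phi$ through oracles. It is *efficient* if its running time is polynomial in $K,H,d,S^\diamond,A$ and the description length of states and oracle answers. It may therefore sweep over the controllable states, as the algorithms of Maran et al. do, but not over the exogenous ones. For our algorithm we count real arithmetic operations and root extractions at unit cost.

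**The Statistical Benchmark.** Without efficiency, polynomial regret follows from trajectory reuse (Kearns et al., 1999). Cover each parameter ball at radius $1/K$. This gives at most $(3BK)^{dH}$ greedy policies, one of which is $2H/K$-optimal from every state. After an episode, the expected return of each policy given the initial state and the exogenous path can be computed. Exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) therefore gives

$$\mathbb E R_K\le \sqrt{dH^3K\ln(3BK)/2}+2H.$$

The obstacles studied below are thus computational.

## 3 Algorithms

### 3.1 Model-free Approach: ExAM

The algorithm rests on three ideas.

First, it controls the $m$-th moment of the error, for an even integer $m$. A maximum over actions multiplies that moment by at most $A$, so the error itself grows by only $A^{1/m}$ per step.

Second, it never fits a parameter vector. It forecasts Q-values so that the temporal-difference errors are nearly orthogonal to polynomials in the forecast and the features. By Assumption 1, powers of the unknown error are such polynomials. Enforcing orthogonality costs about $d^{m/2}$ in the regret. Balancing this against $A^{H/m}$ gives the exponent $N$.

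Third, it forecasts the *scale* of its own error and normalizes by it. Without normalization, a sampling error of order $K^{-1/2}$ would enter the $m$-th moment and still be multiplied by $A^H$. The scale is shared by all controllable states. Its total therefore does not depend on the policy, which is where exogeneity is essential.

**Algorithm Structure.** Fix an even $m\ge2$ and $\delta\in(0,1)$. Let $\mathcal J=\mathcal S^\diamond\times\mathcal A$, and set

$$\gamma=(2A)^{1/m},\qquad \Delta=4(d+1)\ln(4BHK),\qquad \Gamma=2m\sqrt\Delta,\qquad \iota=\ln(4H/\delta),$$

$$D=4BH^2\gamma^H,\qquad U=48m(\sqrt2\,\Gamma)^mD\sqrt{K\iota},\qquad U_h=\gamma^{2(H-h)}U,\qquad T=(|\mathcal J|+1)K.$$

Let $D_H=0$ and $D_h=\gamma(D_{h+1}+4BH)$, so that $D_h\le D$. A *forecast* at step $h$ is a point

$$f=(f_0,(f_j)_{j\in\mathcal J})\in\mathcal B_h:=[0,D_h]\times[0,H-h+1]^{\mathcal J}.$$

The coordinate $f_j$ predicts a Q-value, and $f_0$ predicts $\gamma$ times the next scale. Pairs are weighted by their occupancy under uniformly random actions along the observed exogenous path:

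$$\mu_1(x,a)=\frac{\mathbf 1\{x=x_1\}}A,\qquad \mu_{h+1}(x',a')=\frac1A\sum_{x,a}\mu_h(x,a)\,p_h^\diamond(x'\mid x,z_h,a).\tag{1}$$

For each step the algorithm stores a positive definite matrix $\Lambda_h$ of order $d+1$ and an accumulator

$$G_h\in(\mathbb R^{d+1})^{\otimes(m-1)}\oplus(\mathbb R^{d+1})^{\otimes m}\oplus\mathbb R.$$

At step $h$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the inner product $v^\top\Lambda_h^{-1}v'$, extended to tensor powers and to this direct sum. A dot denotes the ordinary Euclidean pairing.

Given a forecast $f$, and writing $j=(x,a)$, define

$$v_j=(f_j,\phi_h(x,z_h,a)),\quad \omega=\Big(\sum_j\mu_h(j)\|v_j\|^m\Big)^{1/m},\quad u=f_0+\frac\omega\Gamma+\frac1K,\quad w_j=\frac{v_j}{\Gamma u}.\tag{2}$$

We call $u=u(f)$ the *scale*. Define a linear map on $\mathbb R\times\mathbb R^{\mathcal J}$ and a matrix by

$$\Psi_f(\zeta)=\Big(\sum_j\mu_h(j)\zeta_jw_j^{\otimes(m-1)},\ \ \zeta_0\sum_j\mu_h(j)w_j^{\otimes m},\ \ \zeta_0\Big),$$

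$$C_f=\frac1{U_hu}\sum_j\mu_h(j)\Big(\frac{\|v_j\|}\omega\Big)^{m-2}v_jv_j^\top,$$

with $C_f=0$ if $\omega=0$. The adjoint of $\Psi_f$ is given by $\Psi_f^*G\cdot\zeta=\langle G,\Psi_f(\zeta)\rangle$. We write $\operatorname{avg}_t$ for the average over $t=1,\dots,T$.

> **Algorithm 1: Exogenous-Aware Moment Calibration (ExAM)**
>
> Initialize $\Lambda_h=I/(4B^2)$ and $G_h=0$ for all $h$. In each episode:
>
> 1. For $h=1,\dots,H$:
>    - Observe $(x_h,z_h)$ and compute $\mu_h$.
>    - Set $f^1=0$ and $f^{t+1}=\operatorname{Proj}_{\mathcal B_h}\big(f^t-\frac1{10K}\Psi_{f^t}^*G_h\big)$ for $t<T$, using Euclidean projection.
>    - Set $\bar Q_h(j)=\operatorname{avg}_tf_j^t$ and $\bar u_h=\operatorname{avg}_tu(f^t)$.
>    - Play $a_h\in\arg\max_a\bar Q_h(x_h,a)$, with a fixed tie-breaking rule.
> 2. For $h=1,\dots,H$, with $\bar Q_{H+1}=0$ and $\bar u_{H+1}=0$:
>    - Form the target $y$ by $y_0=\gamma\bar u_{h+1}$ and $y_{(x,a)}=r_h(x,z_h,a)+\sum_{x'}p_h^\diamond(x'\mid x,z_h,a)\max_{a'}\bar Q_{h+1}(x',a')$.
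>    - From the iterates of step $h$, compute $g_h=\operatorname{avg}_t\Psi_{f^t}(f^t-y)$ and $C_h=\operatorname{avg}_tC_{f^t}$.
>    - Update $G_h\leftarrow G_h+g_h$ and $\Lambda_h\leftarrow\Lambda_h+C_h$.

The scale is never added to a Q-value, so there is no exploration bonus. The tensors are never formed explicitly (Appendix B).

**Theoretical Guarantees.**

**Theorem 1.** *Under Assumption 1, ExAM uses $\mathrm{poly}(K,H,d,S^\diamond,A,m)$ operations. With probability at least $1-\delta$,*

$$R_K\le576\,mBH^3\,(2A)^{4H/m}\,\big(32m^2(d+1)\ln(4BHK)\big)^{m/2}\sqrt{K\ln(4H/\delta)}.$$

*In particular, let $\bar d=\max\{d,H,A,B,\ln K\}$ and $m=2\big\lceil\sqrt{H\log A/\log\bar d}\,\big\rceil$. Then*

$$R_K\le\mathrm{poly}(\bar d)\;2^{O(\sqrt{H\log A\log\bar d})}\sqrt{K\ln(4H/\delta)}.$$

Neither $S^\bullet$ nor $S^\diamond$ appears in the regret, even logarithmically. No action gap, eigenvalue bound or distributional condition on the features is needed.

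### 3.2 Lower Bounds

In this subsection we use the customary normalization $B=2H\sqrt d$.

For $s,g\in\mathbb F_2^n$, let $\chi_s(g)=(-1)^{s\cdot g}$. In *learning parity with noise* (LPN) with noise rate $1/4$, one receives independent pairs $(g,y)$, with $g$ uniform and $y\in\{\pm1\}$. The task is to decide whether $\mathbb E[y\mid g]=\frac12\chi_s(g)$ for some secret $s$, or whether the labels are fair coins. The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003).

**Theorem 2.** *Let $c,C>0$. Suppose an efficient learner satisfies*

$$\mathbb ER_K\le(dS^\diamond)^C\,2^{\psi(N)}K^{1-c}$$

*on all instances of Assumption 1 with $A=2$ and $H\le d$.*

1. *If $\psi(N)=o(N/\sqrt{\log N})$, then for every $\varepsilon>0$, LPN can be solved in time $O(2^{\varepsilon n/\log n})$. The conclusion holds even if the guarantee is restricted to instances with $d\le2^{O(\log^2H)}$, or alternatively to instances with $S^\diamond\le d^{O(1)}$.*
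2. *If $\psi=0$, then LPN can be solved in time $2^{O(\sqrt n)}$.*

The remaining logarithmic gap disappears in the statistical query (SQ) model of Kearns (1998). Here $x_1$ is fixed and $z_1$ has a fixed unknown law. An SQ learner knows $p^\diamond,r,\phi$ and has unlimited computation. It accesses the exogenous process by choosing functions $F:(\mathcal S^\bullet)^H\to[-1,1]$ of the *entire path* and receiving $\mathbb EF$ up to an adversarial error. It has *cost* $Z$ if it makes at most $Z$ queries and tolerates errors of $1/Z$. It finally outputs a policy, which may depend on the history.

**Theorem 3.** *There are absolute constants $C_1,C_2$ with the following property. Suppose that $2\le A\le d$, $H\le d^{1/400}$ and $H\log A\ge C_2\log d$. Put $X=2^{C_1(\log d+N/\log d)}$. Consider SQ learners that achieve expected suboptimality at most $1/X$ on every instance of Assumption 1 with these parameters and $S^\diamond\le X$. Their least possible cost is $2^{\Theta(N)}$.*

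When $H\log A/\log d\to\infty$, we have $X=2^{o(N)}$. The cost is therefore explained by neither the accuracy nor the number of controllable states. When $H\log A=O(\log d)$, Theorem 1 already gives polynomial regret.

In the hard instances, the controllable state holds a claim about one parity of a secret. In each round the agent guesses new parities, and its value is a low-degree polynomial in the number of correct claims. This polynomial is steep only on an exponentially rare event. The steep part can be paid through noisy long parities, which look random. The flat part is paid by passing one claim to the next round at a smaller stake. After enough rounds, the stake is too small to detect.

## 4 Related Works

The model and the use of counterfactual updates come from Maran et al. (2026). Sinclair et al. (2023) and Wan et al. (2024) study closely related exogenous MDPs. Pla et al. (2026) obtain bounds independent of the exogenous space when the exogenous states are i.i.d. The closest work with function approximation is by Liang et al. (2026). They approximate over the controllable state under additional anchor and closure conditions, and their regret grows with the size of a finite exogenous space. Theorem 1 instead allows an arbitrary exogenous Markov process and assumes only realizability.

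Our setting is also that of regression Monte Carlo (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001), where horizon-exponential error bounds are familiar (Egloff, 2005). Error propagation in $L_p$ norms was studied by Munos (2007), with the approximation error of each backup entering the bound. Xie and Jiang (2021) need only realizability and a strong coverage condition, but their method compares all pairs of candidate functions. Van der Laan and Kallus (2025) prove local convergence without Bellman completeness for regularized control.

ExAM adapts several known tools. Choosing forecasts to keep a kernelized residual small is defensive forecasting (Vovk et al., 2005). The inner loop solves an expected variational inequality (Zhang et al., 2025). Polynomial tests, and the derivation of loss guarantees from orthogonality, appear in the multicalibration literature (Gopalan et al., 2022; 2023). The weights in $C_f$ are modeled on Lewis weights (Cohen and Peng, 2015). The new ingredient is the joint calibration of values and scale, and its propagation through the Bellman recursion.

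Kane et al. (2022) proved computational hardness for linear optimal values, building on Weisz et al. (2021). We borrow from these works the use of values that are polynomial in a Hamming distance and become negligible at the last step. Their instances hide a solution among exponentially many controlled states or actions, whereas our learner may enumerate all of them. Golowich et al. (2024) use LPN to show that exploration is harder than regression. Our instances involve no exploration. The last step of the SQ lower bound is the orthogonality argument of Blum et al. (1994).

## 5 Discussion and Conclusions

Greedy counterfactual learning extends to arbitrary exogenous spaces under linear realizability alone. Efficient learners can avoid exponential dependence on the horizon. They must still pay an exponential in about its square root, which exhaustive search does not pay. This holds under the LPN assumption, and unconditionally for SQ learners.

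**Limitations and Future Work.** The results are theoretical, and the constants in Theorem 1 are far from practical. We assume exact realizability and known controllable dynamics. Outside the SQ model, the upper and lower exponents differ by a factor $\sqrt{\log N}$. Finally, our hard instances have $S^\diamond$ polynomial in $d$ only while $H\log A=O(\log^3d)$. Whether a very small controllable space permits better bounds at longer horizons remains open.

## A Proofs and Regret Analysis

### A.1 Results of General Interest

**Lemma 1** (Zinkevich, 2003). *Let $f^1\in\mathcal B$ and $f^{t+1}=\operatorname{Proj}_{\mathcal B}(f^t-\eta F_t)$, where $\mathcal B$ is closed and convex and the vectors $F_t$ are arbitrary. For every $y\in\mathcal B$,*

$$\operatorname{avg}_tF_t\cdot(f^t-y)\le\frac{\|f^1-y\|_2^2}{2\eta T}+\frac\eta2\max_t\|F_t\|_2^2.$$

The next lemma is an inequality of Pinelis (1994), adapted to shrinking norms.

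**Lemma 2.** *Let $(X_k)$ be a martingale difference sequence in a finite-dimensional space. Let $\|\cdot\|_k$ be predictable inner-product norms, nonincreasing in $k$, with $\|X_k\|_k\le c$. Then*

$$\Pr\Big(\big\|\textstyle\sum_{k\le K}X_k\big\|_K\ge c\sqrt{2K\iota}\Big)\le2e^{-\iota}.$$

*Proof.* Let $S=\sum_{i<k}X_i$ and $a=\|S\|_k$. Then $\|S+X_k\|_k^2\le a^2+c^2+2\langle S,X_k\rangle_k$. The right side lies in $[(a-c)^2,(a+c)^2]$, and its conditional mean is the midpoint. The function $x\mapsto\cosh(\lambda\sqrt x)$ is increasing and convex. Hence the conditional mean of $\cosh(\lambda\|S+X_k\|_k)$ is at most

$$\tfrac12\cosh(\lambda(a-c))+\tfrac12\cosh(\lambda(a+c))=\cosh(\lambda a)\cosh(\lambda c).$$

Since $a\le\|S\|_{k-1}$, iteration gives $\mathbb E\cosh(\lambda\|\sum_kX_k\|_K)\le e^{K\lambda^2c^2/2}$. Apply Markov's inequality with $\lambda=\sqrt{2\iota/K}/c$. ∎

### A.2 Regret Bound for ExAM

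For a fixed step $h$, write $\sum_{k,t}$ for $\sum_{k\le K}\operatorname{avg}_t$, and omit these indices from the summands. We use the following facts.

- The matrix $\Lambda_h$ only increases. The norm of any fixed vector or tensor therefore only decreases.
- We have $\|v_j\|_2^2\le2H^2$. Hence $\|v_j\|\le3BH$, $\omega\le3BH$ and $u\le D_h+4BH$. It follows that every target $y$ belongs to $\mathcal B_h$.
- By (2), $\sum_j\mu_h(j)\|w_j\|^m\le1$. Since $\mu_h$ is a probability vector, the same holds with exponent $m-1$. Thus

$$\|\Psi_f(\zeta)\|\le2\|\zeta\|_\infty,\qquad\|\Psi_f^*G\|_2\le2\|G\|.\tag{3}$$

We first show that the forecasts are calibrated.

**Lemma 3.** *After $k$ episodes, $\|G_h\|^2\le25D^2k$.*

*Proof.* Use induction on $k$. Before the update, $\|G_h\|\le5D\sqrt K$. By (3), the vectors used in the inner loop have Euclidean norm at most $10D\sqrt K$. Lemma 1 holds for all targets simultaneously, so

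$$\langle G_h,g_h\rangle=\operatorname{avg}_t\Psi_{f^t}^*G_h\cdot(f^t-y)\le\frac{10K(|\mathcal J|+1)D^2}{2T}+\frac{100D^2K}{20K}=10D^2.$$

Also $\|g_h\|\le2D$. The update of $G_h$ increases its squared norm by at most $24D^2$, and the update of $\Lambda_h$ cannot increase it. ∎

Next we bound the total scale $\mathcal U_h:=\sum_{k,t}u$.

**Lemma 4.** *For every $h$, $\mathcal U_h\le U_h$.*

*Proof.* By the definitions of $\omega$ and $u$,

$$\operatorname{tr}(\Lambda_h^{-1}C_f)=\frac{\omega^2}{U_hu}\le\frac{\Gamma\omega}{U_h}\le1.$$

For a positive semidefinite $Y$ with trace at most 1, we have $\ln\det(I+Y)\ge\frac12\operatorname{tr}Y$. Each update thus increases $\ln\det\Lambda_h$ by at least $\frac12\operatorname{avg}_t\omega^2/(U_hu)$.

Jensen's inequality gives $\sum_j\mu_h(j)(\|v_j\|/\omega)^{m-2}\le1$. Since $u\ge1/K$, we get $\operatorname{tr}C_f\le2H^2K$. The final matrix is therefore at most $\big(\frac1{2B^2}+2H^2K^2\big)I$. The total increase of the log-determinant is at most $2(d+1)\ln(4BHK)=\Delta/2$. Consequently $\sum_{k,t}\omega^2/u\le U_h\Delta$, and Cauchy–Schwarz yields

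$$\sum_{k,t}\frac\omega\Gamma\le\frac{\sqrt{\mathcal U_hU_h}}{2m}.$$

The last coordinate of the final $G_h$ equals $\sum_{k,t}f_0-\gamma\,\mathcal U_{h+1}$, where $\mathcal U_{H+1}=0$. By Lemma 3,

$$\mathcal U_h\le\gamma\,\mathcal U_{h+1}+6D\sqrt K+1+\frac{\sqrt{\mathcal U_hU_h}}{2m}.$$

Now use backward induction on $h$. Since $\gamma^{-1}\le4^{-1/m}\le1-1/m$, the first term is at most $(1-1/m)U_h$. Also $6D\sqrt K+1\le U_h/(2m)$. The ratio $\alpha=\mathcal U_h/U_h$ thus satisfies $\alpha\le1+(\sqrt\alpha-1)/(2m)$, which forces $\alpha\le1$. ∎

The central step shows that the scale dominates the error. For $j=(x,a)$, put

$$e_j=f_j-Q_h^\star(x,z_h,a),\qquad\rho_j=e_j/u,\qquad\mathcal E_h=\sum_{k,t}u\sum_j\mu_h(j)\rho_j^m.$$

Let $\bar e_h(j)=\operatorname{avg}_te_j$, which is the error of $\bar Q_h(j)$.

**Lemma 5.** *With probability at least $1-\delta/2$, $\mathcal E_h\le U_h$ for every $h$.*

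*Proof.* **Step 1: noise.** Decompose the target as $y_j=Q_h^\star(x,z_h,a)+\xi_j+b_j$, where

$$b_j=\sum_{x'}p_h^\diamond(x'\mid x,z_h,a)\Big(\max_{a'}\bar Q_{h+1}(x',a')-V_{h+1}^\star(x',z_{h+1})\Big).$$

For $h=H$ we have $b_j=\xi_j=0$. By the Bellman equation, $|\xi_j|\le H$, and $\xi_j$ has mean zero given the history up to $z_h$. That history determines $\mu_h$, the iterates and the current norm. Hence

$$\Xi_h:=\sum_{k,t}\sum_j\mu_h(j)\xi_jw_j^{\otimes(m-1)}$$

is a sum of $K$ martingale differences of norm at most $H$. By Lemma 2 and a union bound, with probability at least $1-\delta/2$ we have $\|\Xi_h\|\le H\sqrt{2K\iota}$ for all $h$, in the final norms. We work on this event. With Lemma 3 it gives

$$2\|G_h\|+\|\Xi_h\|\le12D\sqrt{K\iota}.\tag{4}$$

**Step 2: powers of the error are controlled tests.** Let $\vartheta=(1,-\theta_h)$. Assumption 1 gives $e_j=v_j\cdot\vartheta$ and $\rho_j=\Gamma w_j\cdot\vartheta$. By Hölder's inequality,

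$$\vartheta^\top C_f\vartheta=\frac u{U_h}\sum_j\mu_h(j)\Big(\frac{\|v_j\|}\omega\Big)^{m-2}\rho_j^2\le\frac u{U_h}\Big(\sum_j\mu_h(j)\rho_j^m\Big)^{2/m}.$$

Put $\kappa=\max\{1,\mathcal E_h/U_h\}$. Sum this inequality, apply Hölder's inequality again, and use Lemma 4. Since $\|\vartheta\|_2^2\le2B^2$, the final matrix satisfies

$$\vartheta^\top\Lambda_h\vartheta\le1+\frac{\mathcal U_h^{1-2/m}\mathcal E_h^{2/m}}{U_h}\le2\kappa^{2/m}.$$

For a tensor $Y$ of order $r\in\{m-1,m\}$, Cauchy–Schwarz in the final norm now gives

$$\big|\Gamma^r\,Y\cdot\vartheta^{\otimes r}\big|\le\Gamma^r(\vartheta^\top\Lambda_h\vartheta)^{r/2}\|Y\|\le(\sqrt2\,\Gamma)^m\kappa\,\|Y\|.\tag{5}$$

**Step 3: a pointwise inequality.** We have $e_j=u\rho_j=(f_j-y_j)+\xi_j+b_j$ and $u\ge f_0$. Since $m$ is even,

$$\begin{aligned}u\rho_j^m&=m\rho_j^{m-1}e_j-(m-1)\rho_j^mu\\&\le\big[m\rho_j^{m-1}b_j-(m-1)\rho_j^my_0\big]+m\rho_j^{m-1}(f_j-y_j)-(m-1)\rho_j^m(f_0-y_0)+m\rho_j^{m-1}\xi_j.\end{aligned}$$

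Multiply by $\mu_h(j)$ and sum over $j,k,t$. The last three terms become pairings of a tensor power of $\Gamma\vartheta$ with, respectively, the first component of $G_h$, the second component of $G_h$, and $\Xi_h$. By (4) and (5), their total is at most

$$m(\sqrt2\,\Gamma)^m\kappa\cdot12D\sqrt{K\iota}=\kappa U/4.$$

**Step 4: propagation.** For $h=H$, the bracket vanishes. For $h<H$, we have $y_0>0$, and the bracket is at most $b_j^m/y_0^{m-1}$. This is the tangent-line inequality for $x\mapsto x^m$ at $\rho_j$, evaluated at $b_j/y_0$. By Jensen's inequality,

$$b_j^m\le\sum_{x'}p_h^\diamond(x'\mid x,z_h,a)\sum_{a'}\bar e_{h+1}(x',a')^m.$$

Using (1) and $y_0=\gamma\bar u_{h+1}$, the brackets sum to at most

$$A\gamma^{1-m}\sum_k\sum_{j'}\mu_{h+1}(j')\frac{\bar e_{h+1}(j')^m}{\bar u_{h+1}^{m-1}}\le A\gamma^{1-m}\mathcal E_{h+1}=\frac\gamma2\,\mathcal E_{h+1}.$$

The inequality holds because $(e,u)\mapsto e^m/u^{m-1}$ is jointly convex for $u>0$.

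By backward induction, the last expression is at most $U_h/2$. Thus $\mathcal E_h/U_h\le1/2+\kappa/4$. If $\mathcal E_h>U_h$, this reads $\kappa\le2/3$, a contradiction. ∎

*Proof of Theorem 1.* Fix an episode. Let $a_h(x)$ be the greedy action at $x$. Let $\nu_h$ be the law of $x_h$ given the previous episodes, the initial state and $z_1,\dots,z_h$. These data determine the forecasts, so

$$\nu_{h+1}(x')=\sum_x\nu_h(x)\,p_h^\diamond(x'\mid x,z_h,a_h(x)).$$

Comparison with (1) gives $\nu_h(x)\le A^h\mu_h(x,a)$ for all $x,a$, by induction. Define

$$Z_k=\sum_h\sum_x\nu_h(x)\big(V_h^\star(x,z_h)-Q_h^\star(x,z_h,a_h(x))\big)\in[0,H^2].$$

Telescoping the Bellman equation shows that the conditional mean of $Z_k$, given the past and $s_1^k$, is the regret of episode $k$. The greedy action loses at most $2\max_a|\bar e_h(x,a)|$. By the inequalities of Jensen and Minkowski,

$$Z_k\le2\sum_h\Big(A^h\sum_j\mu_h(j)\bar e_h(j)^m\Big)^{1/m}\le2\gamma^H\sum_h\operatorname{avg}_t\,u\Big(\sum_j\mu_h(j)\rho_j^m\Big)^{1/m}.$$

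Hölder's inequality and Lemmas 4 and 5 give

$$\sum_kZ_k\le2\gamma^H\sum_h\mathcal U_h^{1-1/m}\mathcal E_h^{1/m}\le2H\gamma^{3H}U.\tag{6}$$

By the Azuma–Hoeffding inequality, $R_K\le\sum_kZ_k+H^2\sqrt{K\iota}$ with probability at least $1-\delta/2$. Since $H^2\sqrt{K\iota}\le U$, we obtain $R_K\le3H\gamma^{3H}U$, which is the first bound.

For the stated choice of $m$, we have $m\le2H$. The logarithm of the factor multiplying $\sqrt{K\iota}$ is then $O(H\log A/m+m\log\bar d)$, which gives the second bound. The running time is treated in Appendix B. ∎

### A.3 The Hard Instances

The auxiliary symbols of Sections A.3 and A.4 are independent of those used for ExAM. Fix positive integers $n,b,\ell,q,J$ with

$$100\le q\le\ell,\qquad b\ge256,\qquad\ell b\ge2n.\tag{7}$$

Put $L=64\ell$, $M=2L+1$, $\eta=2^{-4\ell}$ and $\mathcal I=\{I\subseteq[L]:|I|\ge\ell\}$. Define the polynomial

$$W(\nu)=(\nu/M)^q+2\eta\,\nu(\nu+1).$$

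It is increasing for $\nu\ge0$, with $W(L)\le1/2$ and $1\le W(M)\le2$.

For $\tau\in\{\pm1\}^L$, let $|\tau|$ count the entries equal to $+1$, and let $\tau_I=\prod_{l\in I}\tau_l$. The following lemma splits $W$ into long parities and a very flat convex function.

**Lemma 6.** *There are rationals $c_I\in[-1,1]$ and $\alpha_0,\dots,\alpha_{M-1}\ge0$, computable in time $2^{O(L)}$, with the following properties. For all $t\in\{0,1\}$ and $\tau\in\{\pm1\}^L$, with $\nu=(L+1)t+|\tau|$,*

$$W(\nu)=t\sum_{I\in\mathcal I}c_I\tau_I+\sum_{j=0}^{M-1}\alpha_j(\nu-j)_+.$$

*Moreover, $\alpha:=\sum_j\alpha_j$ satisfies $0<M\alpha\le2^{-q/10}$.*

*Proof.* Let $P(x)$ equal $0$ for $x\le0$, equal $x^q$ on $[0,7/8]$, and follow its tangent line beyond $7/8$. This function is convex, with slope at most $q(7/8)^{q-1}$. Set

$$E(\tau)=x^q-P(x)\quad\text{at }x=(L+1+|\tau|)/M.$$

If $t=0$, then $\nu/M<1/2$. Hence in both cases $(\nu/M)^q=P(\nu/M)+tE(\tau)$.

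The function $E$ takes values in $[0,1]$ and vanishes unless $|\tau|\ge3L/4$. Write its Fourier expansion as $E=\sum_{I\subseteq[L]}c_I\tau_I$. Hoeffding's inequality gives $|c_I|\le e^{-L/8}$. The low-degree part $E_{\rm lo}=\sum_{|I|<\ell}c_I\tau_I$ therefore satisfies

$$|E_{\rm lo}|\le(64e)^\ell e^{-8\ell}\le\eta.$$

By symmetry, $E_{\rm lo}$ depends only on $|\tau|$. Since $\nu$ determines $t$ and $|\tau|$, we may define a function on $\{0,\dots,M\}$ by

$$\Omega(\nu)=P(\nu/M)+tE_{\rm lo}(\tau)+2\eta\,\nu(\nu+1).$$

Then $W(\nu)=t\sum_{I\in\mathcal I}c_I\tau_I+\Omega(\nu)$.

Put $\Omega(-1)=0$ and $\alpha_j=\Omega(j+1)-2\Omega(j)+\Omega(j-1)$. The three terms of $\Omega$ contribute at least $0$, $-4\eta$ and $4\eta$ to $\alpha_j$, so $\alpha_j\ge0$. Since $\Omega(0)=0$, summing twice gives $\Omega(\nu)=\sum_j\alpha_j(\nu-j)_+$. Finally, $\alpha\ge\alpha_0=\Omega(1)>0$, and

$$M\alpha=M\big(\Omega(M)-\Omega(M-1)\big)\le q(7/8)^{q-1}+6\eta M^2\le2^{-q/10},$$

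because $100\le q\le\ell$. ∎

**Claims.** Choose subspaces $\mathcal V_1,\dots,\mathcal V_L\subseteq\mathbb F_2^n$ of dimension at most $b$, any $\ell$ of which span $\mathbb F_2^n$. To obtain them, span each by $b$ independent uniform vectors. Failure means that some nonzero vector is orthogonal to $\ell$ of the subspaces. By a union bound, this has probability at most $2^{L+n-\ell b}\le2^{-64\ell}$.

Let $\mathcal V=\bigcup_l\mathcal V_l$. A *claim* is a pair $(g,\epsilon)\in\mathcal V\times\{\pm1\}$. Given a secret $s$, the claim is *true* if $\chi_s(g)=\epsilon$. Define the stakes by

$$\sigma_1=\frac{2^{-L-3}}{|\mathcal V|},\qquad\lambda_i=\frac{\sigma_i}{W(M)-W(L)},\qquad\sigma_{i+1}=M\alpha\lambda_i.$$

Then $\lambda_i\le2\sigma_i$ and $\sigma_{i+1}\le2^{-q/20}\sigma_i$.

**The PCMDP $\mathcal M_s$.** We use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ restores the usual range and halves all value differences.

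The controllable state consists of a claim $(g_0,\epsilon_0)$, a string of $L$ guesses and a threshold. There is also an absorbing state $\bot$ with zero reward. The initial claim is $(0,+1)$, which is true. An episode has $J$ rounds followed by a final step. Round $i$ proceeds as follows.

1. *Guessing.* The exogenous process draws fresh, independent, uniform $g_l\in\mathcal V_l$ for $l\in[L]$, and retains them throughout the round. Let $\beta=\lfloor\log A\rfloor$, and map the actions onto $\{\pm1\}^\beta$. Over $\lceil L/\beta\rceil$ steps with zero reward, the agent writes guesses $\epsilon_1,\dots,\epsilon_L$. Surplus signs are ignored.

2. *Transition to the decision step.* The controllable kernel draws a threshold $j$ with probability $\alpha_j/\alpha$. The exogenous process appends independent uniform $I\in\mathcal I$ and $g\in\mathcal V$. It also appends a label $y\in\{\pm1\}$ with conditional mean $\frac12\chi_s(g^\circ)$, where $g^\circ=g+\sum_{l\in I}g_l$.

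3. *Decision.* Whatever its action, the agent receives
$$\lambda_i\,|\mathcal I|\,|\mathcal V|\,c_I\Big(\prod_{l\in I}\epsilon_l\Big)\,y\,\big(\mathbf 1\{g=0\}+\epsilon_0\mathbf 1\{g=g_0\}\big)-\lambda_iW(L).\tag{8}$$
One action, *continue*, costs a further $\sigma_{i+1}j/M$. It replaces the claim by a uniform entry of a list consisting of $L+1$ copies of $(g_0,\epsilon_0)$ and the $L$ claims $(g_l,\epsilon_l)$. Every other action leads to $\bot$.

At the final step, the exogenous state is a fresh uniform $g\in\mathcal V$ and a label $y\in\{\pm1\}$ with conditional mean $|\mathcal V|\sigma_{J+1}\chi_s(g)$. Outside $\bot$, the reward is $\frac12(\sigma_{J+1}+\epsilon_0y\mathbf 1\{g=g_0\})$.

The first term of (8) has absolute value at most $1/2$, and the costs in a round total at most $2\sigma_1$. All rewards therefore lie in $[-1,1]$. Only $p^\bullet$ depends on $s$. The sizes are

$$H=J(\lceil L/\beta\rceil+1)+1,\qquad S^\diamond\le2^{O(\ell+b)},\qquad1/\sigma_1\le2^{O(\ell+b)}.\tag{9}$$

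The horizon can be increased by appending steps with zero reward. Let $\mathcal M_\varnothing$ be the same process with every label replaced by an independent fair coin.

**Lemma 7.**

1. *In $\mathcal M_s$, the optimal initial value is $\sigma_1$.*
2. *The rescaled $\mathcal M_s$ satisfies Assumption 1 with $B=2H\sqrt d$ for every $d\ge(eL2^b/q)^q$. The features do not depend on $s$ and are computable in time $\mathrm{poly}(d,H,2^L)$.*
3. *In $\mathcal M_\varnothing$, every policy has expected return at most $\sigma_1/4$.*

*Proof.* Let $t=(1+\epsilon_0\chi_s(g_0))/2$ indicate the truth of the current claim. We show by backward induction that the expected optimal value on entering round $i$ is $\sigma_it$. For $i=J+1$, meaning the final step, this follows from the definition of the final reward.

Consider round $i$ after the guesses have been made. Put $\tau_l=\epsilon_l\chi_s(g_l)$. The list contains $\nu=(L+1)t+|\tau|$ true claims. Apart from (8), continuing is worth $\sigma_{i+1}(\nu-j)/M$ and stopping is worth zero. Averaged over the threshold, the better choice is worth $\lambda_i\sum_j\alpha_j(\nu-j)_+$.

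The mean of the first term of (8) is

$$\lambda_i\sum_{I\in\mathcal I}c_I\tau_I\,\frac{1+\epsilon_0\chi_s(g_0)}2=\lambda_i\,t\sum_{I\in\mathcal I}c_I\tau_I.$$

By Lemma 6, the value of the completed guesses is $\lambda_i(W(\nu)-W(L))$. Since $W$ is increasing, it is always optimal to make all remaining guesses correctly. At every guessing step, therefore,

$$Q^\star=\lambda_i\big(W(\nu^+)-W(L)\big).\tag{10}$$

Here $\nu^+$ is $(L+1)t$, plus the number of correct guesses written so far (including by the current action), plus the number of unwritten guesses. At the start of the round, the value is $\lambda_i(W((L+1)t+L)-W(L))=\sigma_it$. This proves part 1.

For part 2, note that $\nu^+$ is an affine function of $\chi_s(g_0),\dots,\chi_s(g_L)$. Its coefficients are known and have $\ell_1$-norm at most $M$. Expanding (10) expresses $Q^\star$ as a known combination of the numbers $\chi_s(g)$, where $g$ ranges over the set $\mathcal W$ of sums of at most $q$ elements of $\mathcal V$. Since $W$ has nonnegative coefficients, this combination has $\ell_1$-norm at most $\lambda_i(W(M)+W(L))\le2$.

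At a decision step, $Q^\star$ is the known reward, plus $\sigma_{i+1}\nu/M$ if the agent continues. At the final step and in $\bot$, it is known. The same representation and norm bound thus hold everywhere, with constants carried by $\chi_s(0)=1$.

After rescaling the rewards, the $\ell_1$-norm is at most $2H$. Let $\phi$ be the coefficient vector divided by $2H$, and let $\theta_h=2H(\chi_s(g))_{g\in\mathcal W}$. Finally, $|\mathcal W|\le\binom Lq2^{bq}\le d$, and we pad with zeros.

For part 3, every label in $\mathcal M_\varnothing$ is independent of the factor that multiplies it in the reward. All label terms have mean zero. The only other positive reward is $\sigma_{J+1}/2\le\sigma_1/4$. ∎

Let $\widetilde{\mathcal M}_s$ be $\mathcal M_s$ with only the final label replaced by a fair coin.

**Lemma 8.** *The exogenous path laws of $\mathcal M_s$ and $\widetilde{\mathcal M}_s$ are within total variation distance $\frac12\cdot2^{-qJ/20}$. From $J$ LPN samples one can generate, in time $\mathrm{poly}(H,2^{\ell+b})$, a path of $\widetilde{\mathcal M}_s$ if the secret is $s$, and a path of $\mathcal M_\varnothing$ if the labels are fair.*

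*Proof.* The distance is $|\mathcal V|\sigma_{J+1}/2$, which gives the first assertion.

For each round, take a sample $(g^\circ,y)$ and draw $I$ and $g$. Then draw $(g_1,\dots,g_L)$ uniformly subject to the linear equation $g+\sum_{l\in I}g_l=g^\circ$. The sum map from $\prod_{l\in I}\mathcal V_l$ to $\mathbb F_2^n$ is onto, and $g^\circ$ is uniform. Hence $(g_1,\dots,g_L)$ is uniform and independent of $(I,g)$, as required. Reveal the variables in the prescribed order. ∎

### A.4 Proofs of the Lower Bounds

*Proof of Theorem 2.* Let $n$ be large, and take $b=\lceil\log^2n\rceil$ or $b=\lfloor\sqrt n\rfloor$. Set

$$A=2,\qquad q=100,\qquad\ell=\lceil2n/b\rceil,\qquad J=\lceil n/\log n\rceil,\qquad d=2^{200b}.$$

Conditions (7) and the dimension bound in Lemma 7 hold. By (9),

$$H=\Theta\Big(\frac{n^2}{b\log n}\Big)\le d,\qquad N=\Theta\Big(\frac n{\sqrt{\log n}}\Big),\qquad\log\frac{dS^\diamond}{\sigma_1}=O\Big(b+\frac nb\Big)=o\Big(\frac n{\log n}\Big).$$

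The first choice of $b$ gives $d=2^{O(\log^2H)}$. The second gives $S^\diamond\le d^{O(1)}$.

For part 1, take $K=\lceil2^{\varepsilon n/\log n}\rceil$ with $0<\varepsilon\le1$, and note that $\psi(N)=o(n/\log n)$. For part 2, take the second choice of $b$ and $K=\lceil2^{C'\sqrt n}\rceil$ with a large constant $C'$. In both cases,

$$(dS^\diamond)^C2^{\psi(N)}K^{-c}=o(\sigma_1),\qquad K\sigma_1^2/H^2\to\infty,\qquad K2^{-qJ/20}\to0.\tag{11}$$

Draw the subspaces at random. Run the learner for $K$ episodes on the paths from Lemma 8, simulating the controllable dynamics and the oracles. Accept if the average realized return, before rescaling, exceeds $\sigma_1/2$. Reject otherwise, and also reject if the learner exceeds its time bound.

By the Azuma–Hoeffding inequality and (11), the average return is within $o(\sigma_1)$ of the average of its conditional means, with probability $1-o(1)$. For fair labels, Lemma 7 then shows that we reject with probability $1-o(1)$.

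For a secret $s$, Lemma 8 and (11) show that the run is within distance $o(1)$ of a run in $\mathcal M_s$. There, Markov's inequality and (11) give regret $o(K\sigma_1)$ with probability $1-o(1)$. The optimal value is $\sigma_1$, so we accept with probability $1-o(1)$.

The running time is $K^{O(1)}$, with an exponent independent of $\varepsilon$. Both parts follow. ∎

*Proof of the lower bound in Theorem 3.* Set

$$\kappa=\Big\lfloor\frac N{26\log d}\Big\rfloor,\quad q=\max\Big\{100,\Big\lceil\frac\beta\kappa\Big\rceil\Big\},\quad\ell=\kappa q,\quad b=\Big\lfloor\frac{\log d}{2q}\Big\rfloor,\quad n=\Big\lfloor\frac{\ell b}2\Big\rfloor,\quad J=10\kappa b.$$

The hypotheses give $N/\log d\ge\sqrt{C_2}$ and $d\ge H\ge C_2$. For large $C_2$, we have the following.

- Since $b\ge\min\{(\log d)/200,\kappa/4\}-1$, conditions (7) hold. Also $n=\Theta(\kappa\log d)=\Theta(N)$.
- Since $q\le100+(\log d)/\kappa$ and $64e\kappa\le H\le d^{1/400}$, we have $(64e\kappa)^q\le\sqrt d$. Also $2^{bq}\le\sqrt d$. Lemma 7 therefore applies in dimension $d$.
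- Since $\ell\ge\beta\ge\frac12\log A$, the horizon in (9) is at most $67J\ell/\beta\le670\kappa^2\log d/\log A\le H$. We pad it to $H$.
- We have $\ell+b=O(\log d+N/\log d)$. A suitable $C_1$ gives $S^\diamond\le X$ and $\sigma_1\ge8/X$. Increasing $C_2$ then gives $H2^{-n/8}\le\sigma_1/4$.
- We have $qJ/20\ge n$ and $(5/4)^J\le2^{n/4}$.

The density of the path law of $\widetilde{\mathcal M}_s$ with respect to that of $\mathcal M_\varnothing$ is

$$\mathcal L_s=\prod_{i=1}^J\Big(1+\tfrac12y_i\chi_s(g_i^\circ)\Big).$$

Under $\mathcal M_\varnothing$, the vectors $g_i^\circ$ and the labels are independent and uniform. Thus $\mathbb E_\varnothing\mathcal L_s\mathcal L_{s'}$ equals $1$ for $s\ne s'$ and $(5/4)^J$ for $s=s'$. The functions $\mathcal L_s-1$ are orthogonal, with squared norm at most $2^{n/4}$. For any query $F$, Bessel's inequality gives

$$\sum_s(\widetilde{\mathbb E}_sF-\mathbb E_\varnothing F)^2\le2^{n/4}.$$

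By Lemma 8, $|\widetilde{\mathbb E}_sF-\mathbb E_sF|\le2^{-n}$. Hence at most $2^{n/2+2}$ secrets satisfy $|\mathbb E_sF-\mathbb E_\varnothing F|>2^{-n/8}$. Call these secrets *exceptional* for $F$.

Consider a learner of cost at most $2^{n/8}$. Let the oracle answer $\mathbb E_\varnothing F$ whenever this answer is valid, and the true mean otherwise. Fix the learner's randomness, and consider the queries and the policy it produces when every answer is $\mathbb E_\varnothing F$. The expected return of that policy given the exogenous path, divided by $H$, is one more function with values in $[-1,1]$. It does not depend on $s$.

At least $3/4$ of the secrets are exceptional for none of these functions. For each such secret, the learner outputs that same policy. By Lemma 7, its value is at most $\sigma_1/4+H2^{-n/8}\le\sigma_1/2$, while the optimum is $\sigma_1$.

Average over the secret and the learner's randomness, and rescale the rewards. Some $\mathcal M_s$ has expected suboptimality at least $3\sigma_1/16>1/X$. The required cost thus exceeds $2^{n/8}=2^{\Omega(N)}$. ∎

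### A.5 ExAM with Statistical Queries

*Proof of the upper bound in Theorem 3.* We return to the notation of Section A.2 and take $\delta=1/2$. Given the current matrices and accumulators, the increments $g_h$ and $C_h$ are functions of the exogenous path. In each of $K$ iterations, replace them by estimates satisfying

$$\|\hat g_h-\mathbb Eg_h\|\le\frac1{11K},\qquad\mathbb EC_h\preceq\hat C_h\preceq\mathbb EC_h+\frac I{4B^2K}.$$

To obtain $\hat g_h$, query the at most $3(d+1)^m$ coordinates of $g_h/(2D)$ in an orthonormal basis for the current norm. To obtain $\hat C_h$, query the entries of $C_h/(2H^2K)$, symmetrize, and add a small multiple of the identity. The cost is polynomial in $K$, $D$ and $(d+1)^m$.

Now let $\sum_{k,t}$ include the expectation over the path. Each lemma of Section A.2 remains valid.

- In Lemma 3, adding $\mathbb Eg_h$ increases the squared norm by at most $24D^2$. The estimation error adds at most $10D\sqrt K/(11K)+(11K)^{-2}\le D^2$, so the induction holds. The exact sum $\sum_k\mathbb Eg_h$ is within $1/11$ of the stored accumulator, so its final norm is at most $6D\sqrt K$. Use this sum in place of $G_h$ below.
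- In Lemma 4, the log-determinant increases by at least as much as under the update $\mathbb EC_h$. The excess matrices total at most $I/(4B^2)$. The stated bound on the final matrix and the term $6D\sqrt K$ both allow for these errors.
- In Lemma 5, the noise tensor is zero after taking expectations, so (4) holds. The initial and excess matrices contribute at most $\|\vartheta\|_2^2/(2B^2)\le1$ to $\vartheta^\top\Lambda_h\vartheta$, as required. The other steps are pointwise inequalities or applications of Hölder's inequality.

Thus (6) holds for $\sum_k\mathbb EZ_k$. The policy of a uniformly chosen iteration has expected suboptimality at most $2H\gamma^{3H}U/K$.

Choose $m$ as in Theorem 1 and $K=\lceil2^{C'N}\rceil$ with a large constant $C'$. Since $\log d\le N$ and $X\le2^{2C_1N}$, the suboptimality is at most $1/X$. The cost is $2^{O(N)}$. ∎

## B Complexity Analysis

Each $G_h$ is stored as a scalar and a weighted list of at most $2KT|\mathcal J|$ tensor powers. Each power is represented by its base vector in $\mathbb R^{d+1}$. The algorithm uses $G_h$ only to evaluate $\Psi_f^*G_h$, which requires the inner products

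$$\langle w^{\otimes r},w'^{\otimes r}\rangle=(w^\top\Lambda_h^{-1}w')^r,\qquad r\in\{m-1,m\}.$$

There are $KHT$ inner iterations, with $T=(S^\diamond A+1)K$. Each computes $O(KT|\mathcal J|^2)$ such products and clips a vector to a box. Each step of an episode also inverts one matrix of order $d+1$, and computes $\mu_h$ and the target in $O((S^\diamond)^2A)$ operations. Time and space are therefore polynomial in $K,H,d,S^\diamond,A$ and $m$. The exogenous state enters only through calls to $p^\diamond$, $r$ and $\phi$.
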